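# Detection Boundaries for Instrument Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much invalidity a test of instrument validity can detect. Invalidity is measured by the smallest share of individuals who must violate exclusion or the maintained restriction on treatment choice. We allow any restriction on the response types of a finite treatment to a finite instrument. Tests must control size in finite samples at every valid distribution. Power is required against bounded outcome densities with $L^1$ smoothness $s\in(0,2]$. We show that every model belongs to one of four classes, identified by finitely many linear programs. The smallest detectable shares in these classes have orders $O(n^{-1/2})$, $n^{-2s/(4s+1)}$ (for $s>1/4$), $(n\log^3n)^{-s/(2s+1)}$, and $(n\log n)^{-s/(2s+1)}$. Binary and unordered monotonicity belong to the third class, and ordered monotonicity with three or more treatments belongs to the fourth. For these monotone models and $s>1/4$, we also find the exact order at every instrument strength. Finally, we show that the interval-based bootstrap test of Sun (2023), with fixed trimming, misses the boundary by a power of $n$ even in the binary case.

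## 1 Introduction

Instrumental variable estimates of heterogeneous causal effects rest on random assignment, exclusion, and a restriction on how treatment responds to the instrument. The best known restrictions are monotonicity for a binary treatment (Imbens and Angrist, 1994), for an ordered treatment (Angrist and Imbens, 1995), and for an unordered treatment (Heckman and Pinto, 2018). These assumptions can be refuted (Balke and Pearl, 1997). Kitagawa (2015) and Mourifié and Wan (2017) built tests for a binary treatment. Sun (2023) extended the approach to ordered and unordered treatments, improved its power, and left the sharpness of the multivalued implications open.

Much is now known about which distributions refute validity. Sharp implications were obtained by Kédagni and Mourifié (2020) for models without monotonicity, by Kwon and Roth (2026) for a binary instrument, by Bai, Huang, and Tabord-Meehan (2026) for encouragement designs, and by Kaido and Ponomarev (2026) for a class of restrictions that includes ordered monotonicity. Kwon and Roth also bound the share of individuals for whom exclusion fails. Bugni, Canay, and Kim (2026) obtain finite sample size control by permutation and bound the power against violations of the chosen inequalities.

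These results do not say how much refutable invalidity can escape the best possible test. The present paper answers this question for all finite selection models at once. We call the smallest share of invalid individuals that can be detected uniformly the *detection boundary*. For bounded outcome densities with $L^1$ smoothness $s\le2$, Theorem 3.1 shows that only four regimes occur.

The main dividing line comes from the form of Sun's implications, which restrict the density at each outcome value and, separately, the first stage. When restrictions of these two kinds exhaust the model, the boundary is at most of order $(n\log^3n)^{-s/(2s+1)}$. When they do not, it is exactly of order $(n\log n)^{-s/(2s+1)}$. Thus the sharpness question determines the statistical difficulty of the problem. A third ordered treatment makes testing strictly harder, while additional unordered treatments do not.

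Theorem 3.2 treats the monotone models when $s>1/4$ and expresses the boundary through the order of the first-stage $F$ statistic. Stronger instruments can hide more invalidity, a pattern that Sharma (2018) observed in simulations for a different test. Theorem 3.3 shows that Sun's test can miss any share that is $o(n^{-s/(2s+2)})$. For a binary treatment and $s=1$, which covers densities of bounded variation, this threshold is $n^{-1/4}$. The boundary is then $(n\log^3n)^{-1/3}$ in general and $n^{-2/5}$ for a weak instrument.

Our statistical tools have close precedents.

- The rate $n^{-2s/(4s+1)}$ is the classical testing rate (Ingster and Suslina, 2003).
- Lepski, Nemirovski, and Spokoiny (1999) introduced the pairing of unbiased estimates of smooth approximations with moment matching priors. It was developed by Cai and Low (2011), Jiao, Han, and Weissman (2018), and Han, Jiao, and Mukherjee (2020). The last of these obtain $(n\log n)^{-s/(2s+1)}$ for estimating an $L^1$ norm.
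- Juditsky and Nemirovski (2002) found the rate for testing positivity up to logarithms. Blanchard, Carpentier, and Gutzeit (2018) proved a lower bound for the Gaussian orthant whose logarithmic factor corresponds to our $\log^3n$.
- Interpolation between testing and estimation rates appears in tolerant testing (Canonne, Jain, Kamath, and Li, 2022; Kania, Manole, Wasserman, and Balakrishnan, 2025).

The main new step is structural. We show that every selection model not exhausted by the two kinds of restrictions contains a copy of the problem of testing an $L^1$ norm. For the remaining models we prove an error bound and construct a one-sided statistic that gains the additional logarithms.

We use the following notation. For a vector $x$, $|x|$ is its $\ell^1$ norm, and $\mathbf 1$ is the vector of ones. We write $t_\pm=\max\{\pm t,0\}$ and $q_a(t)=t^2/(a+t)$. The function $q_a$ is convex and increasing on $[0,\infty)$. Positive constants $c,C$ may change from line to line and never depend on the sample size or the instrument strength. We write $x\asymp y$ if $cy\le x\le Cy$. All proofs are in the appendix.

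## 2 Setup and Testable Implications

### 2.1 Selection Models

Let $D\in\{1,\dots,J\}$ be the treatment and $Z\in\{1,\dots,K\}$ the instrument, with $J,K\ge2$ fixed. The outcome $Y$ lies in $[0,1)$, which we regard as a circle. A real outcome can be brought into this set by a fixed increasing transformation.

Let $P=(P_1,\dots,P_K)$, where $P_k$ is the law of $(Y,D)$ given $Z=k$. For a dominating measure $\mu$, let $f_{dk}$ be the density of $P_k(\cdot\times\{d\})$. Put
$$f_d=(f_{d1},\dots,f_{dK}),\qquad p_d=\int f_d\,d\mu,\qquad p=(p_1,\dots,p_J).$$

A *selection model* is a nonempty set $\mathcal S\subset\{1,\dots,J\}^K$ of admissible response types. A *population* is a law of potential outcomes $Y_{dk}$ and potential treatments $D_k$, jointly independent of $Z$. An individual is *valid* if $(D_1,\dots,D_K)\in\mathcal S$ and $Y_{dk}$ does not depend on $k$. Define
$$\delta(P)=\min\{\text{share of invalid individuals}:\text{ the population generates }P\}.$$

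Equivalently, $1-\delta(P)$ is the largest probability, over couplings $(Y_k,D_k)_{k\le K}$ of $P_1,\dots,P_K$, that $(D_k)_k\in\mathcal S$ and $Y_k=Y_l$ whenever $D_k=D_l$. This event is closed and the set of couplings is weakly compact, so the minimum is attained. We call $P$ valid if $\delta(P)=0$.

**Lemma 2.1.** *There are finitely many functions $\phi_{jd}:\mathbb R^K\to\mathbb R$, each a maximum of finitely many linear forms and depending only on $\mathcal S$, such that for every $P$,*
$$\delta(P)=\Phi(f):=\max_j\Phi_j(f),\qquad \Phi_j(f)=\sum_d\int\phi_{jd}(f_d)\,d\mu .$$

In particular, $\Phi$ and the $\Phi_j$ are sublinear and Lipschitz on $L^1(\mu)$.

### 2.2 Four Classes of Models

The *pattern* of a type $\sigma$ for treatment $d$ is $u_d(\sigma)=(1\{\sigma_k=d\})_{k\le K}$. Write $u(\sigma)=(u_d(\sigma))_d$ and
$$\Gamma_d=\operatorname{cone}\{u_d(\sigma):\sigma\in\mathcal S\},\qquad \Pi=\operatorname{conv}\{u(\sigma):\sigma\in\mathcal S\}.$$
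Every valid $P$ satisfies
$$f_d(y)\in\Gamma_d\ \text{ for all $d$ and almost all }y,\qquad\text{and}\qquad p\in\Pi. \tag{2.1}$$
We call $\mathcal S$ *separable* if (2.1) implies validity. Every model falls into exactly one of the following classes.

- **Class I:** $\mathcal S$ is separable and every $\Gamma_d$ is a face of the orthant $\mathbb R_+^K$.
- **Class II:** $\mathcal S$ is separable, is not in class I, and $\Gamma_d=\mathbb R^K_+\cap\operatorname{span}\Gamma_d$ for every $d$.
- **Class III:** $\mathcal S$ is separable and $\Gamma_d\ne\mathbb R^K_+\cap\operatorname{span}\Gamma_d$ for some $d$.
- **Class IV:** $\mathcal S$ is not separable.

In class I the outcome is uninformative about validity. Class II imposes pointwise equalities on the densities, and class III imposes pointwise inequalities. Class IV has further restrictions that aggregate over outcome values.

Let $\mathcal E_d$ be the set of patterns that span extreme rays of $\Gamma_d$.

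**Lemma 2.2.** *The model $\mathcal S$ is separable if and only if, for all numbers $m_{dv}\ge0$ with $(\sum_{v\in\mathcal E_d}m_{dv}v)_d\in\Pi$, there is a probability $w$ on $\mathcal S$ such that $w\{\sigma:u_d(\sigma)=v\}=m_{dv}$ for all $d$ and all $v\in\mathcal E_d$.*

The arrays $(m_{dv})$ form a polytope, and it suffices to check its vertices. Hence finitely many linear programs determine the class of a model.

### 2.3 Binary, Ordered, and Unordered Treatments

We call $\mathcal S$ *nested* if it contains all constant types and at least one nonconstant type, and for each $d$ its patterns are totally ordered coordinatewise. Monotonicity for a binary treatment is nested for every $K$. So is the unordered monotonicity of Heckman and Pinto (2018) with all directions specified, provided the directions permit someone to respond to the instrument.

The *ordered* model is $\mathcal S=\{\sigma:\sigma_1\le\dots\le\sigma_K\}$. For this model, (2.1) is the implication in Lemma 2.1 of Sun (2023): nested densities at the two extreme treatments, and stochastic dominance in the first stage.

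**Lemma 2.3.** *Nested models are in class III. The following models are in class IV:*

1. *the ordered model with $J\ge3$;*
2. *the model that admits all types;*
3. *partial monotonicity of a binary treatment in two binary instruments (Mogstad, Torgovitsky, and Walters, 2021).*

Perfect compliance is an example of class I. The model with only constant types, as in a placebo sample with no first stage, is in class II.

For the ordered model we need a quantitative form of the sharp implications of Kwon and Roth (2026) and Kaido and Ponomarev (2026). For $k<K$, let
$$\delta_{dk}=\int(f_{dk}-f_{d,k+1})_+\,d\mu+\sum_{d'>d}(p_{d'k}-p_{d',k+1}).$$

**Lemma 2.4.** *In the ordered model, $\max_{d,k}\delta_{dk}\le\delta(P)\le(K-1)\max_{d,k}\delta_{dk}$.*

## 3 Test Formulation and Detection Boundaries

We observe independent i.i.d. samples of size $n$ from each of $P_1,\dots,P_K$. If $Z$ is instead sampled with fixed positive probabilities, conditioning on the group sizes gives the same rates.

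Let $\mathcal F_{s,B}$ be the set of $P$ with Lebesgue densities such that
$$\sum_d|f_d(y)|\le B\ \text{ for all }y,\qquad \sum_d\int|f_d(y+t)-2f_d(y)+f_d(y-t)|\,dy\le Bt^s\ \text{ for all }t>0 .$$
The *strength* of the instrument is $\rho(P)=\max_{d,k,l}|p_{dk}-p_{dl}|$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For $\rho\in[0,1]$, the detection boundary $\varepsilon_n(\rho)$ is the infimum of the $\varepsilon>0$ for which some test, possibly randomized, rejects

- with probability at most $\alpha$ at every valid $P$, and
- with probability at least $1-\beta$ at every $P\in\mathcal F_{s,B}$ with $\rho(P)\le\rho$ and $\delta(P)\ge\varepsilon$.

No smoothness or density is assumed under the null. The value $\rho=1$ leaves the strength unrestricted.

**Theorem 3.1.** *For every selection model $\mathcal S$ there is a $B_0$ such that, for all $s\in(0,2]$ and $B\ge B_0$, the following holds as $n\to\infty$:*

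| Class of $\mathcal S$ | Detection boundary |
|---|---|
| I | $\varepsilon_n(1)=O(n^{-1/2})$ |
| II, if $s>1/4$ | $\varepsilon_n(1)\asymp n^{-2s/(4s+1)}$ |
| III | $\varepsilon_n(1)\asymp(n\log^3n)^{-s/(2s+1)}$ |
| IV | $\varepsilon_n(1)\asymp(n\log n)^{-s/(2s+1)}$ |

*In classes III and IV, one test that depends only on $\mathcal S$, $n$, and $\alpha$ attains the rate for all such $s$ and $B$.*

### 3.1 Test Procedure

Choose a bandwidth $h$ with $1/h$ an integer, and an integer $L\ge1$. Put $m=nh/2$ and $\tau=\sqrt{Lm/B}$. For any $P$, define the window average
$$f_d^h(y)=h^{-1}\big(P_k([y-h/2,y+h/2)\times\{d\})\big)_{k\le K}.$$

A *score* is a collection $G=(G_1,\dots,G_J)$ of smooth functions on $\mathbb R^K$ with two properties. First, for every nonzero multi-index $\gamma$,
$$\sup_x|\partial^\gamma G_d(x)|\le C_0^L\,\tau^{|\gamma|-1}, \tag{3.1}$$
where $C_0$ depends only on $\mathcal S$. Second,
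$$\Psi_G(P):=\sum_d\int_0^1G_d(f_d^h(y))\,dy\le0\quad\text{for every valid }P. \tag{3.2}$$

Appendix B constructs a finite family $\mathcal G$ of scores for each class. In class IV they are smoothed minorants of the $\phi_{jd}$. In class III they are built from Chebyshev polynomials. Given $\mathcal G$, let $V=2KC_0^{2L}e^{8L}/n$ and proceed as follows.

1. Draw independent $N_k\sim\text{Poisson}(n/2)$. If some $N_k>n$, do not reject. Otherwise retain the first $N_k$ observations of sample $k$.
2. If some interval $[ih,(i+1)h)$ contains more than $2mB$ retained outcomes, do not reject.
3. Let $X_d(y)\in\mathbb N_0^K$ count, sample by sample, the retained observations with $D=d$ and $Y\in[y-h/2,y+h/2)$. Compute
$$\hat\Psi_G=\sum_d\int_0^1\hat G_d(X_d(y))\,dy,\qquad \hat G_d(X)=\sum_{\gamma\le X}\binom X\gamma m^{-|\gamma|}\partial^\gamma G_d(0).$$
4. Reject if $\max_{G\in\mathcal G}\hat\Psi_G>\sqrt{|\mathcal G|V/\alpha}$.

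**Lemma 3.1.** *If $mB\ge1/\alpha$, the test rejects with probability at most $\alpha$ at every valid $P$. If $P\in\mathcal F_{s,B}$ and $\max_G\Psi_G(P)>\sqrt{|\mathcal G|V/\alpha}+\sqrt{2V/\beta}$, it rejects with probability at least $1-\beta/2-h^{-1}e^{-mB/3}-Ke^{-n/6}$.*

The critical value is conservative. We use this procedure to establish rates and have not tuned its constants.

### 3.2 Instrument Strength

Let $F=e+n\rho^2$. When treatment probabilities are bounded away from zero and one, $F$ has the order of the first-stage $F$ statistic of an instrument with strength $\rho$. For $\kappa\in\{1,3\}$, define
$$r_{n,\kappa}(\rho)=\min\left\{\left(\frac{F}{n^2\log^\kappa F}\right)^{\frac s{4s+1}},\ \left(\frac1{n\log^\kappa F}\right)^{\frac s{2s+1}}\right\}. \tag{3.3}$$

**Theorem 3.2.** *Let $s\in(1/4,2]$ and let $B$ exceed a constant depending on $\mathcal S$. Put $\kappa=3$ if $\mathcal S$ is nested, and $\kappa=1$ if $\mathcal S$ is the ordered model with $J\ge3$. Then $\varepsilon_n(\rho)\asymp r_{n,\kappa}(\rho)$ for all large $n$, uniformly in $\rho\in[0,1]$.*

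There are two transitions. The boundary has order $n^{-2s/(4s+1)}$ as long as $\rho=O(n^{-1/2})$, the usual weak instrument range. It then increases with $\rho$ until it meets the rate of Theorem 3.1, at $\rho\asymp(n\log^\kappa n)^{-s/(2s+1)}$. The reason is that a small group of compliers with an irregular outcome distribution can imitate a much larger group of invalid individuals.

### 3.3 Binary Treatment and Binary Instrument: Power Comparison

Sun's (2023) statistic is a variance-weighted supremum over outcome intervals, averaged over a fixed set of trimming constants bounded away from zero. Its bootstrap critical value uses an estimated contact set, with a selection threshold that diverges more slowly than $\sqrt n$.

**Theorem 3.3.** *Consider the ordered model with $J=K=2$, an i.i.d. sample of size $n$ with $\mathbb P(Z=1)=1/2$, and $\alpha<1/2$. Let $s\in(0,2]$ and let $B$ be sufficiently large. For every positive sequence $\epsilon_n=o(n^{-s/(2s+2)})$, there are $P^{(n)}\in\mathcal F_{s,B}$ with $\rho(P^{(n)})=0$ and $\delta(P^{(n)})\ge\epsilon_n$ for all large $n$, along which the rejection probability of Sun's test converges to $\alpha$.*

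Sun's inequalities are sharp in this model, so the loss is due to the statistic. Armstrong (2014) identifies a similar cost of bounded weights for conditional moment inequalities.

## 4 Conclusion

We classified all finite selection models by the share of invalid individuals that a test can detect, under bounded densities with $L^1$ smoothness at most two. For monotone models we also found how this share depends on the first stage.

The results keep $J$ and $K$ fixed and do not cover covariates or $s>2$. The class II rate and Theorem 3.2 require $s>1/4$. The upper bounds also apply to the smaller Hölder classes, but we do not claim that the logarithmic factors are exact for them.

# Appendix

## A Proofs for Section 2

Let $p^\circ$ be the average of $u(\sigma)$ over $\mathcal S$. Then $p^\circ_d$ lies in the relative interior of $\Gamma_d$.

A *table* $T$ is a finite list of entries $(d_i,x_i)$ with $x_i\in\Gamma_{d_i}$ and $\sum_ix_i=\mathbf 1$. We *realize* it by the densities $f_d=\sum_{i:d_i=d}x_i\chi_i$, where the $\chi_i$ are smooth probability densities with disjoint supports, called cells. Every realization has $\Phi_j(f)=\sum_i\phi_{jd_i}(x_i)=:\Phi_j(T)$. A table is valid if its realizations are.

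**Proof of Lemma 2.1.** Consider only pairs $(d,\sigma)$ with $\sigma\in\mathcal S$ and $u_d(\sigma)\ne0$. We claim that
$$1-\delta(P)=\sup\Big\{\sum_\sigma\min_d\int g_{d\sigma}\,d\mu:\ g_{d\sigma}\ge0,\ \sum_\sigma g_{d\sigma}u_d(\sigma)\le f_d\text{ for all }d\Big\}. \tag{A.1}$$

For "$\le$", let $g_{d\sigma}$ be the subdensity of the outcome under $d$ among valid individuals of type $\sigma$. For "$\ge$", scale the $g_{d\sigma}$ down to the common mass $w_\sigma=\min_d\int g_{d\sigma}\,d\mu$. Create a mass $w_\sigma$ of valid individuals of type $\sigma$, with independent potential outcomes having the corresponding densities. What remains of each $P_k$ has mass $1-\sum_\sigma w_\sigma$, and these remainders can be coupled arbitrarily.

Write each inner minimum in (A.1) as a minimum over probability weights $(\lambda_{d\sigma})_d$, and let $\Lambda$ be the product of these simplices. The attainable arrays $(\int g_{d\sigma}\,d\mu)$ form a bounded convex set in finite dimension. The minimax theorem, applied to its closure, gives
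$$1-\delta(P)=\min_{\lambda\in\Lambda}\sum_d\int\psi_{\lambda d}(f_d)\,d\mu,$$
where
$$\psi_{\lambda d}(x)=\max\Big\{\sum_\sigma\lambda_{d\sigma}g_\sigma:\ g\ge0,\ \sum_\sigma g_\sigma u_d(\sigma)\le x\Big\}.$$
Here we maximized pointwise. A measurable maximizer can be chosen among the finitely many basic solutions.

The constraint normals of this program do not depend on $x$. Hence the edge directions of its feasible polytopes belong to a fixed finite set. The hyperplanes orthogonal to these directions, for all $d$, cut $\Lambda$ into finitely many polytopes. A vertex $g$ that is optimal at a relative interior point of such a piece is optimal on the whole piece, because the objective's slope along each edge leaving $g$ stays nonpositive. So $\psi_{\lambda d}(x)$ is linear in $\lambda$ on each piece, for all $x\ge0$ and all $d$. The minimum over $\Lambda$ is therefore attained in the finite set $\{\lambda^j\}$ of vertices of the pieces.

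By linear programming duality, $\psi_{\lambda^jd}$ agrees on $\mathbb R_+^K$ with a minimum of finitely many linear forms. Extend it to $\mathbb R^K$ by that formula, and put $\phi_{jd}(x)=x_1-\psi_{\lambda^jd}(x)$. Since $\sum_d\int f_{d1}\,d\mu=1$, the lemma follows. ∎

**Proof of Lemma 2.2.** Suppose $\mathcal S$ is separable. The table with entries $(d,m_{dv}v)$ satisfies (2.1), so a valid population generates it. In that population $f_d=\sum_\sigma g_{d\sigma}u_d(\sigma)$. On the cell of $(d,v)$, extremality forces $g_{d\sigma}=0$ unless $u_d(\sigma)=v$. Hence the types with $u_d(\sigma)=v$ have mass $m_{dv}$.

Conversely, let $P$ satisfy (2.1). Write $f_d=\sum_{v\in\mathcal E_d}g_{dv}v$ with measurable $g_{dv}\ge0$, put $m_{dv}=\int g_{dv}\,d\mu$, and take the corresponding $w$. Then $\sum_\sigma w_\sigma u_d(\sigma)\ge p_d$ for each $d$, and both sides sum over $d$ to $\mathbf 1$. Equality follows, so every nonzero pattern of a type with $w_\sigma>0$ is extreme. Give type $\sigma$ the outcome density $g_{dv}/m_{dv}$ under $d$, where $v=u_d(\sigma)$. This valid population generates $P$. ∎

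**Proof of Lemma 2.3.** In a nested model, the distinct nonzero patterns for each $d$ are linearly independent. Thus $p$ determines $(m_{dv})$, and any $w$ with $\sum_\sigma w_\sigma u(\sigma)=p$ satisfies Lemma 2.2. Some $d$ has a pattern $v\notin\{0,\mathbf 1\}$. The vector $\mathbf 1-v$ lies in $\mathbb R_+^K\cap\operatorname{span}\Gamma_d$, and by independence it does not lie in $\Gamma_d$.

In models 1 and 2, $\Gamma_2=\mathbb R_+^K$ and the type $(2,\dots,2)$ is admissible. Put $m_{2v}=1$ for each of the $K$ unit vectors, and set all other $m_{dv}$ to zero. No probability $w$ has these marginals.

In model 3, code the treatment and the two instruments as $0$ or $1$. The types are the increasing maps $\{0,1\}^2\to\{0,1\}$. For each treatment, the nonzero patterns are vertices of a cube with a common coordinate equal to one, so all are extreme. The equal mixture of the types $z_1$ and $z_2$ has the same first stage as the equal mixture of $\min(z_1,z_2)$ and $\max(z_1,z_2)$. Take $(m_{dv})$ from the first mixture for one treatment and from the second for the other. No $w$ has both marginals. ∎

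**Proof of Lemma 2.4.** Write $(y,d)\preceq(y',d')$ if $d<d'$ or $(y,d)=(y',d')$. This is a closed partial order. A coupled vector is valid exactly when each consecutive pair is ordered.

By Strassen's (1965) theorem (see Villani, 2003, Theorem 1.27), the smallest probability that a coupling of $P_k$ and $P_{k+1}$ violates a closed partial order is $\sup_A\{P_k(A)-P_{k+1}(A)\}$, where $A$ ranges over Borel upper sets. These sets have the form $\{D>d\}\cup\{D=d,Y\in E\}$, so the supremum is $\max_d\delta_{dk}$. This gives the lower bound. For the upper bound, join the optimal consecutive couplings into a Markov chain and use a union bound. ∎

**Lemma A.1.**

*(i) If $\ell\cdot x\ge0$ on $\Gamma_d$, then $\int(\ell\cdot f_d)_-\,d\mu\le|\ell|\,\delta(P)$.*

*(ii) Let $\mathcal S$ be separable. Write $\Gamma_d=\{x\ge0:\ell\cdot x\ge0\text{ for }\ell\in\mathcal L_d\}$ and $\operatorname{cone}\Pi=\{p:b\cdot p\ge0\text{ for }b\in\mathcal B\}$, with $\mathcal L_d$ and $\mathcal B$ finite. Then every $P$ with Lebesgue densities satisfies*
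$$\delta(P)\le C\max\Big\{\max_{d,\,\ell\in\mathcal L_d}\int(\ell\cdot f_d)_-\,dy,\ \max_{b\in\mathcal B}(b\cdot p)_-\Big\}.$$

**Proof.** (i) In an optimal population, the valid individuals contribute to $f_d$ a function with values in $\Gamma_d$. Each coordinate of the remainder has mass at most $\delta(P)$.

(ii) Let $E$ denote the maximum on the right. Hoffman's (1952) bound says that the distance to a polyhedral cone is at most a constant times the largest violation of its defining inequalities. So the pointwise projections $f'_d$ of $f_d$ on $\Gamma_d$ satisfy $\|f'-f\|_1\le CE$, and there is an $x$ with $|x|\le CE$ and $\int f'+x\in\operatorname{cone}\Pi$.

Each $x_d$ lies in $\operatorname{span}\Gamma_d$, so $x_d+C'|x|p_d^\circ\in\Gamma_d$ for a constant $C'$. The function $f''=f'+x+C'|x|p^\circ$ takes values in the cones and has its integral in $\operatorname{cone}\Pi$. By separability and homogeneity, $\Phi(f'')=0$. Since $\|f''-f\|_1\le CE$ and $\Phi$ is Lipschitz, the claim follows. ∎

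## B Proofs of the Upper Bounds

### B.1 Size and Power of the Test

**Proof of Lemma 3.1.** Extend the samples indefinitely, so that the retained observations form independent Poisson processes. The actual test rejects only if the extended one does. The two agree unless some $N_k>n$, which has probability at most $Ke^{-n/6}$.

Let $X$ have independent Poisson coordinates with mean vector $mx$. For $N\sim\text{Poisson}(\lambda)$ we have $\mathbb E(1+t)^N(1+t')^N=e^{\lambda(t+t'+tt')}$. Comparing coefficients gives
$$\mathbb E\binom X\gamma=\frac{(mx)^\gamma}{\gamma!},\qquad \mathbb E\binom X\gamma\binom X{\gamma'}=\sum_{\iota\le\gamma,\,\iota\le\gamma'}\frac{(mx)^{\gamma+\gamma'-\iota}}{\iota!\,(\gamma-\iota)!\,(\gamma'-\iota)!}.$$
By (3.1), $G_d$ is entire and the resulting series converge absolutely. Therefore $\mathbb E\hat G_d(X)=G_d(x)$ and
$$\operatorname{Var}\hat G_d(X)=\sum_{\iota\ne0}\frac{(x/m)^\iota}{\iota!}\big(\partial^\iota G_d(x)\big)^2\le C_0^{2L}\,\frac{|x|}m\,e^{\tau^2|x|/m}. \tag{B.1}$$

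Suppose first that some interval in step 2 has expected count above $4mB$. By Chebyshev's inequality, step 2 is passed with probability at most $1/(mB)\le\alpha$.

Otherwise $\sum_d|f_d^h|\le8B$ everywhere. The statistic $\hat\Psi_G$ is the average over $y\in[0,h)$ of $h\sum_{i,d}\hat G_d(X_d(y+ih))$. For fixed $y$ the terms are independent, and $\sum_{i,d}|f_d^h(y+ih)|=K/h$. By (B.1), each such sum has variance at most $V$, and hence so does their average. Also $\mathbb E\hat\Psi_G=\Psi_G(P)$. Chebyshev's inequality and (3.2) give the size bound.

For $P\in\mathcal F_{s,B}$, all expected counts are at most $mB$. By the Chernoff bound, step 2 stops the test with probability at most $h^{-1}e^{-mB/3}$. Chebyshev's inequality then gives the power bound. ∎

### B.2 Construction of Scores

Constants in this subsection depend only on $\mathcal S$. We use Bernstein's inequality: if $g$ is entire of exponential type at most $\tau$ and lies in $L^q(\mathbb R)$, $q\in\{1,\infty\}$, then $\|g'\|_q\le\tau\|g\|_q$ (Boas, 1954, Chapter 11).

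Let $\mathcal K$ be the probability density proportional to $(\sin(x/4)/x)^4$, and let $U(x)=2\int_x^\infty\mathcal K$. Both are entire of type one. The function $U$ decreases from $2$ to $0$, $U(0)=1$, and
$$|1-U(x)|\ge c\min\{|x|,1\}\ \ (x\in\mathbb R),\qquad xU(x)\le C\min\{x,1\}\ \ (x\ge0). \tag{B.2}$$

**Lemma B.1.** *The following functions exist and satisfy (3.1) for a suitable $C_0$.*

*(i) Functions $G_{jd}$ on $\mathbb R^K$ with $\phi_{jd}-Ca\le G_{jd}\le\phi_{jd}$, where $a=1/\tau$.*

*(ii) A function $H$ on $\mathbb R$ with $c\,q_a(|t|)\le H(t)\le|t|$, where $a=1/\tau$.*

*(iii) A function $W$ on $\mathbb R$ such that, with $a=1/(L\tau)$,*
$$W(t)\le0\ \ (t\ge0),\qquad W(t)\ge t_--Ca,\qquad W(t)\ge-t+c\,q_a(t_-).$$

**Proof.** (i) Convolve $\phi_{jd}$ with $\prod_k\tau\mathcal K(\tau x_k)$. Since $\phi_{jd}$ is Lipschitz and $\mathcal K$ has a finite first moment, this changes it by at most $C/\tau$. Subtract that constant. To bound a derivative, place one differentiation on $\phi_{jd}$ and the others on the kernel, and apply Bernstein's inequality in $L^1$.

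(ii) Take $H(t)=\int_0^t(1-U(\tau x))\,dx$. The two bounds follow from (B.2) and $|1-U|\le1$. Bernstein's inequality for $H'$ gives (3.1).

(iii) Let $T_L$ be the Chebyshev polynomial of degree $L$. Define a polynomial $R$ of degree $L$, and then $W$, by
$$R(z)=z\,\frac{T_L(z)-1}{L^2(z-1)},\qquad W(t)=-t\,R\big(U(\tau t/L)\big).$$
On $[0,1]$ we have $|T_L|\le1$ and $|T_L'|\le L^2$. Hence
$$0\le R(z)\le z\min\Big\{1,\frac{2}{L^2(1-z)}\Big\}\qquad(0\le z<1).$$
With (B.2), this gives $0\le-W(t)\le\min\{t,Ca\}$ for $t\ge0$.

All derivatives of $T_L$ at $1$ are nonnegative, with $T_L'(1)=L^2$ and $T_L''(1)=L^2(L^2-1)/3$. Hence $R(z)\ge1+L^2(z-1)/6$ for $z\ge1$. For $t<0$, (B.2) then yields
$$W(t)\ge|t|\,\big(1+c\min\{|t|/a,1\}\big)\ge|t|+c\,q_a(|t|).$$
These bounds imply the three inequalities.

Finally, with $x=\tau t/L$,
$$W'(t)=-R(U(x))+2x\mathcal K(x)R'(U(x)).$$
The function $x\mathcal K(x)$ is bounded, and $|R|,|R'|\le C^L$ on $[0,2]$. So $W'$ is bounded by $C^L$ on the real line. It has type at most $\tau$, and Bernstein's inequality gives (3.1). ∎

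### B.3 Upper Bounds in Theorems 3.1 and 3.2

Given $\rho$ and $\kappa$, let $r=r_{n,\kappa}(\rho)$ and $\bar\rho=\sqrt{F/n}\ge\rho$. The function $a(x)=(nx^{1/s}\log^\kappa F)^{-1/2}$ is decreasing, and the two terms in (3.3) solve $x^2=a(x)\bar\rho$ and $x=a(x)$. Consequently, whenever $h\asymp r^{1/s}$, $L\asymp\log F$, and $a\asymp(nhL^\kappa)^{-1/2}$,
$$r\asymp\min\{a,\sqrt{a\bar\rho}\},\qquad q_a(r)\asymp r^2/a\asymp\min\{a,\bar\rho\},\qquad a\ge c(n\log^3n)^{-2/5}. \tag{B.3}$$
If $s>1/4$ or $\rho=1$, then also
$$n^c\le nh\le n^{1-c}\quad\text{for large }n. \tag{B.4}$$

Take $h$ to be a power of two with $h\asymp r^{1/s}$, and take $L=\max\{1,\lfloor c_0\log F\rfloor\}$. Choose $c_0$, depending only on $\mathcal S$, so small that $V\le CF^{1/10}/n$. Then
$$\sqrt V\le C\min\{\bar\rho,n^{-9/20}\}\le C\min\{\bar\rho,a\}.$$
The value of $a$ in Lemma B.1 has the required order, with $\kappa=1$ in (i) and (ii) and $\kappa=3$ in (iii).

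For $P\in\mathcal F_{s,B}$, averaging second differences over $t\in[0,h/2]$ gives $\|f^h-f\|_1\le Bh^s\le Cr$. Suppose $\delta(P)\ge Ar$. By Lemma 3.1 and (B.4), it suffices to show that $\max_G\Psi_G(P)\ge cA\min\{a,\bar\rho\}$ for all large constants $A$.

**Class IV, when $a\le\bar\rho$.** This case includes $\rho=1$, and it has $r\asymp a$. Use the scores $(G_{jd})_d$. By Jensen's inequality, $\Phi_j(f^h)\le\Phi_j(f)$, where the left side is computed with Lebesgue measure. So (3.2) holds. Moreover, $\max_G\Psi_G(P)\ge\delta(P)-Cr$.

**Class III, when $a\le\bar\rho$.** Normalize the vectors in Lemma A.1(ii) to have norm at most one. For each $d$ and $\ell\in\mathcal L_d$, use the score with $G_d(x)=W(\ell\cdot x)$ and all other components zero. For each $b\in\mathcal B$, use the linear score with $\Psi_G=-b\cdot p$. A valid $P$ has $f_d^h(y)\in\Gamma_d$ for every $y$, so (3.2) holds. Lemmas A.1(ii) and B.1(iii) give $\max_G\Psi_G(P)\ge c\,\delta(P)-Cr$.

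**Adaptation in classes III and IV.** Set $\rho=1$. Run the test for all $h=2^{-i}$ and $B=2^j$ with $0\le i,j\le\log_2n$, each at level $\alpha'=\alpha/(1+\log_2n)^2$. Omit pairs with $mB<1/\alpha'$, and reject if any run rejects. The critical values are $O(n^{-9/20}\log n)=o(r)$. One run has a bandwidth of the right order and a bound between the true $B$ and $2B$. Hence the rates are unchanged.

**Class II.** Use the parameters for $\rho=0$, so that $r\asymp n^{-2s/(4s+1)}$ and $q_a(r)\asymp n^{-1/2}\le Cr$. We may take every $\ell\in\mathcal L_d$ orthogonal to $\operatorname{span}\Gamma_d$. Use the linear scores and the scores $H(\ell\cdot x)$. The latter have $\Psi_G=0$ under the null.

By Lemma A.1(ii), either a linear score is at least $cAr$, or some $\|\ell\cdot f_d^h\|_1\ge cAr$. In the second case, Jensen's inequality gives $\Psi_G\ge c\,q_a(cAr)\ge cAn^{-1/2}$. This argument places no restriction on $\rho(P)$.

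**Class I.** Here $\mathcal L_d$ only requires certain coordinates to vanish, and these coordinates also vanish on $\operatorname{cone}\Pi$. Lemma A.1(ii) and Hoffman's bound give $\delta(P)\le C\max_b(b\cdot p)_-$. The linear scores with $h=L=1$ attain the rate $n^{-1/2}$.

It remains to prove Theorem 3.2 when $\bar\rho<a$. Then $\bar\rho\le Cr$ and $q_a(r)\asymp\bar\rho$. Let $\rho(P)\le\rho$.

**Nested models.** The patterns form a chain ending in $\mathbf 1$. So $\mathcal L_d$ may be taken to consist of differences $x_k-x_l$, and then $|\ell\cdot p_d|\le\rho$. Use the class III scores. Either a linear score is at least $cAr$, or some $\int(\ell\cdot f_d^h)_-\ge cAr$. In the second case, Lemma B.1(iii) and Jensen's inequality give
$$\Psi_G\ge-\rho+c\,q_a(cAr)\ge(cA-1)\bar\rho .$$

**The ordered model.** We have $\delta_{dk}=\frac12\|f_{dk}-f_{d,k+1}\|_1+b_{dk}\cdot p$ for a fixed vector $b_{dk}$ with $|b_{dk}\cdot p|\le J\rho(P)$. Use the scores with
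$$\Psi_G=\tfrac12\int H(f^h_{dk}-f^h_{d,k+1})\,dy+b_{dk}\cdot p .$$
They satisfy $\Psi_G\le\delta_{dk}$, so (3.2) follows from Lemma 2.4. The same lemma shows that some $\|f^h_{dk}-f^h_{d,k+1}\|_1\ge cAr$. Jensen's inequality gives $\Psi_G\ge(cA-J)\bar\rho$. ∎

## C Proofs of the Lower Bounds

### C.1 Hard Submodels

A *witness* consists of a valid $P^*$ with smooth densities $f^*$, a treatment $d$, an interval $I$ on which $f_d^*$ equals a constant vector $v$, and a nonzero direction $\zeta$ with $\zeta_k=0$ whenever $v_k=0$. For a scalar function $\vartheta$, the notation $f^*+\vartheta\zeta$ means that only component $d$ is perturbed. We distinguish three kinds.

- A *boundary witness* has an $\ell$ that is nonnegative on $\Gamma_d$ and satisfies $\ell\cdot v=0<\ell\cdot\zeta$.
- A *face witness* is a boundary witness with $\zeta=u_d(\sigma)$ for some $\sigma\in\mathcal S$.
- A *kink witness* has $v\pm\zeta\in\Gamma_d$, and $\Phi(f^*+\vartheta\zeta)\ge c\|\vartheta\|_1$ for all $\vartheta$ supported in $I$ with $\int\vartheta=0$ and $|\vartheta|\le1$.

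**Lemma C.1.** *Models in classes II, III, and IV have a boundary, a face, and a kink witness, respectively. For nested models, and for the ordered model with $J\ge3$, the witness can be chosen with $\rho(P^*)=0$.*

**Proof.** *Class II.* Some $\operatorname{span}\Gamma_d$ is not a coordinate subspace. So there is a $k$ with $p^\circ_{dk}>0$ whose unit vector $\zeta$ is outside that span. Take $f^*\equiv p^\circ$, and take $\ell$ orthogonal to the span with $\ell\cdot\zeta>0$.

*Class III.* Choose $x\in\mathbb R_+^K\cap\operatorname{span}\Gamma_d$ outside $\Gamma_d$. Let $v=(1-t)p_d^\circ+tx$, with $t<1$, be the last point of $\Gamma_d$ on the segment from $p_d^\circ$ to $x$. It lies on the relative boundary of $\Gamma_d$. Hence some $\ell$ is nonnegative on $\Gamma_d$, vanishes at $v$, and is positive at a pattern $\zeta$. The support condition follows from $v\ge(1-t)p_d^\circ$.

Write $v$ as a nonnegative combination of patterns. Draw types in proportion to the coefficients, with uniform outcomes. Then $f_d^*$ is a constant positive multiple of $v$, which we use in place of $v$.

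*Class IV.* Let $P$ satisfy (2.1) with $\Phi_j(f)>0$ for some $j$. For each $d$, partition the outcomes according to which linear form attains $\phi_{jd}(f_d(y))$. The integrals of $f_d$ over these sets form a table with the same value of $\Phi_j$, so the table is invalid.

Merge entries with the same treatment, one pair at a time. The final table has entries $(d,p_d)$, and it is valid because $p\in\Pi$. Hence some valid table has an entry $(d,v)$ whose replacement by the two entries $(d,(v\pm\zeta)/2)$ is invalid, with $v\pm\zeta\in\Gamma_d$.

Let $\mathcal T\subset[-1,1]$ consist of $-1,0,1$ and all points of $(-1,1)$ at which some $t\mapsto\phi_{jd}(v+t\zeta)$ has a kink. For a mean zero probability $\nu$ on $\mathcal T$, let $T_\nu$ be the table obtained by replacing $(d,v)$ with the entries $(d,\nu\{t\}(v+t\zeta))$, $t\in\mathcal T$. Each $\Phi_j(T_\nu)$ is affine in $\nu$. The $\nu$ with $T_\nu$ valid therefore form a compact set, which contains the point mass at zero. Choose one with the largest variance. It is not supported on $\{-1,1\}$, so it has an atom $t_0\in(-1,1)$.

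We claim that some $j$ has both $\Phi_j(T_\nu)=0$ and a kink at $t_0$. Otherwise, move a little mass from $t_0$ to its two neighbors in $\mathcal T$, preserving the mean. The functionals with no kink at $t_0$ do not change, and the others remain negative. The table stays valid and the variance increases, which is a contradiction.

Realize $T_\nu$ so that the cell density of the entry for $t_0$ is a positive constant on an interval $I$. There $f_d^*=v':=A(v+t_0\zeta)$ for some $A>0$. Put $\zeta'=A(1-|t_0|)\zeta$, so that $v'\pm\zeta'\in\Gamma_d$. This also gives the support condition. By convexity and the kink, there are $b$ and $c>0$ such that
$$\phi_{jd}(v'+t\zeta')\ge\phi_{jd}(v')+bt+c|t|\quad\text{for all }t.$$
Integrating and using $\Phi_j(f^*)=0$ shows that $(v',\zeta')$ gives a kink witness.

*Zero strength.* Take $f_d^*\equiv\mathbf 1/J$ for all $d$. In a nested model, choose $\sigma\in\mathcal S$ with $d=\sigma_k\ne\sigma_l$, and take $\zeta=u_d(\sigma)$ and $\ell\cdot x=x_k-x_l$. Nesting makes $\ell$ nonnegative on $\Gamma_d$. In the ordered model, take $d=2$ and $\zeta=(1/J,0,\dots,0)$. Then $\Gamma_2=\mathbb R^K_+$, and Lemma 2.4 gives $\Phi(f^*+\vartheta\zeta)\ge\|\vartheta\|_1/(2J)$. ∎

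We now perturb a witness. Split $I$ into halves $I_1$ and $I_2$. Fix smooth probability densities $\chi$, supported in $(0,1)$, and $\chi_2$, supported in $I_2$. Place $N\asymp1/h$ disjoint intervals $[y_i,y_i+h)$ in $I_1$. For coefficients $\theta_i$ and a weight $\eta\ge0$, define
$$\theta(y)=\sum_i\theta_i\,\chi\Big(\frac{y-y_i}h\Big),\qquad\bar\theta=h\sum_i\theta_i,\qquad\vartheta=\theta-\bar\theta\chi_2,$$
$$f^\theta=(1-\eta)f^*+\eta f^\dagger+\vartheta\zeta .$$
For a face witness, $f^\dagger=u(\sigma)\chi_2$. For a kink witness, $f^\dagger\equiv p^\circ$. For other boundary witnesses we use only $\eta=0$.

If $\eta$ and $\max_i|\theta_i|$ are small, then $f^\theta$ defines a distribution $P^\theta$ with $\rho(P^\theta)\le\rho(P^*)+\eta$. Its perturbed coordinates are bounded away from zero on $I$.

**Lemma C.2.** *For small $\eta$ and $\max_i|\theta_i|$, the following hold.*

*(i) $\delta(P^\theta)\ge c\int\theta_--C\eta$.*

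*(ii) There is a $c_1>0$ such that $P^\theta$ is valid whenever $\|\theta\|_1\le c_1\eta$, for a kink witness, and also for a face witness if $\theta\ge0$.*

**Proof.** (i) For a boundary witness, $\ell\cdot f_d^\theta=(\ell\cdot\zeta)\theta$ on $I_1$, and Lemma A.1(i) applies. For a kink witness, use the definition and the Lipschitz property of $\Phi$.

(ii) We may assume $\eta>0$. For a face witness, take $c_1=1$. Mix a valid population for $P^*$ with a mass $\eta$ of type $\sigma$. Give this type the outcome density $\chi_2+\vartheta/\eta\ge0$ under $d$, and $\chi_2$ under the other treatments.

For a kink witness, let
$$\Delta_j=\phi_{jd}(v+\zeta)+\phi_{jd}(v-\zeta)-2\phi_{jd}(v)\ge0 .$$
Write $v\pm\zeta=\sum_\sigma b_\sigma^\pm u_d(\sigma)$ with $b^\pm\ge0$. Draw $\sigma$ uniformly. For small $c_1$, put its outcome under $d$ in two separate cells with probabilities $c_1|\mathcal S|b^+_\sigma$ and $c_1|\mathcal S|b^-_\sigma$, and in a third cell otherwise. This gives a valid table with entries $(d,c_1(v\pm\zeta))$, $(d,p_d^\circ-2c_1v)$, and $(d',p^\circ_{d'})$ for $d'\ne d$. By sublinearity,
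$$0\ge c_1\Delta_j+\Phi_j(f^\dagger).$$

On $I$ we have
$$(1-\eta)v+\vartheta\zeta=\vartheta_+(v+\zeta)+\vartheta_-(v-\zeta)+(1-\eta-|\vartheta|)v,$$
and $\int\vartheta_+=\int\vartheta_-\le\|\theta\|_1$. Sublinearity again gives, for every $j$,
$$\Phi_j(f^\theta)\le(1-\eta)\Phi_j(f^*)+(\|\theta\|_1-c_1\eta)\Delta_j\le0 .\qquad∎$$

### C.2 Priors with Matching Moments

**Lemma C.3.** *Let $L\ge2$ be even, $M>0$, $\kappa\in\{1,3\}$, and $a=M/L^{(\kappa+1)/2}$. There are absolute constants $c,C$ such that, for $0<\epsilon\le ca$, some probabilities $\nu_0,\nu_1$ on $[-M,M]$ have equal moments up to order $L$ and satisfy*
$$\nu_0\{0\}\ge\tfrac12,\qquad\int|t|\,d\nu_0\le C\epsilon^2/a,\qquad \min(\nu_1\{\epsilon\},\nu_1\{-\epsilon\})\ge\tfrac14,\qquad\int|t|\,d\nu_1\le2\epsilon .$$
*If $\kappa=3$, then $\nu_0$ is supported in $[0,M]$.*

**Proof.** Define a polynomial $Q$ of degree $L$ with $Q(0)=1$ as follows.

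- For $\kappa=1$, let $Q(M\sin x)=\cos Lx$. Its roots are $\pm t_i$, $i\le L/2$, with $t_i\ge(2i-1)a$ and $|Q'(\pm t_i)|\ge1/a$.
- For $\kappa=3$, let $Q(M\sin^2x)=\cos2Lx$. Its roots are $t_i$, $i\le L$, with $t_i\ge(2i-1)^2a/4$ and $|Q'(t_i)|\ge(at_i)^{-1/2}$.

These bounds follow by differentiating the defining identities and using $\sin x\ge2x/\pi$ on $[0,\pi/2]$. In both cases the roots are simple, satisfy $a/4\le|t|\le M$, and
$$\sum_{Q(t)=0}\frac1{t^2|Q'(t)|}\le\frac Ca .$$

Let $\Omega(t)=t(t^2-\epsilon^2)Q(t)$. Let $\xi$ be the signed measure with mass $\epsilon^2/\Omega'(t)$ at each of the $L+3$ roots of $\Omega$. By Lagrange interpolation, $\xi$ annihilates all polynomials of degree at most $L+1$.

The mass of $\xi$ at zero is $-1$. On the roots of $Q$, the measure $|\xi|$ has first absolute moment at most $C\epsilon^2/a$ and mass at most $C\epsilon^2/a^2$. Since $\xi$ annihilates $1$ and $t$, its masses at $\epsilon$ and $-\epsilon$ are both $\frac12+O(\epsilon/a)$. The negative and positive parts of $\xi$ have the same mass $1+O(\epsilon^2/a^2)$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. ∎

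### C.3 Lower Bounds in Theorems 3.1 and 3.2

Put $\omega=(1-\alpha-\beta)/4$. We work with independent Poisson processes of intensities $2nP_k$. With probability tending to one they supply $n$ observations from each $P_k$, so any test can be applied to them with an $o(1)$ change in its error probabilities.

It suffices to find two priors with three properties:

- the first is valid with probability at least $1-\omega$;
- the second lies in the required alternative with probability at least $1-\omega-o(1)$;
- their Poisson mixtures are within $\omega$ in total variation.

A test with size $\alpha$ and power $1-\beta$ would then give $1-\beta\le\alpha+3\omega+o(1)$, which is false.

**Face and kink witnesses.** Take $\kappa=3$ for a face witness and $\kappa=1$ for a kink witness. Assume either that $\rho=1$, or that $s>1/4$, $\rho(P^*)=0$, and $\rho\ge n^{-1/2}$.

Let $r=r_{n,\kappa}(\rho)$ and $h=r^{1/s}$, and let $L$ be the smallest even integer that is at least $\log F$. Consider one interval $[y_i,y_i+h)$. Let $\mathcal R_t$ be the likelihood ratio of the processes on that interval under $\theta_i=t$, relative to $\theta_i=0$. The Poisson likelihood formula gives
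$$\mathbb E_0\mathcal R_t\mathcal R_{t'}=e^{\lambda tt'},\qquad\lambda=2nh\|\chi\|_2^2\sum_{k:\zeta_k\ne0}\zeta_k^2/\tilde v_k\le C_1nh, \tag{C.1}$$
where $\tilde v\ge v/2$ is the constant value of $(1-\eta)f_d^*+\eta f_d^\dagger$ on $I_1$. Set
$$M=e^{-1}\sqrt{\frac L{C_1nh}},\qquad a=\frac M{L^{(\kappa+1)/2}},\qquad\epsilon=c_2r,\qquad\eta=\frac{C_2\epsilon^2}{a}.$$
We choose $C_2$ large and then $c_2$ small. The constants $c,C$ below do not depend on $c_2$. By (B.3) and (B.4), we have $M\to0$, $N\to\infty$, $\epsilon/a\le Cc_2$, and $\eta\le Cc_2^2\min\{r,\bar\rho\}$. Since $\bar\rho\le2\rho$, the restriction $\rho(P^\theta)\le\rho$ holds. Draw the $\theta_i$ independently from $\nu_0$ or from $\nu_1$ of Lemma C.3.

*The null prior.* Under $\nu_0$, $\mathbb E\|\theta\|_1\le C\epsilon^2/a$. By Markov's inequality and Lemma C.2(ii), $P^\theta$ is valid with probability at least $1-\omega$ when $C_2$ is large.

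*The alternative prior.* Under $\nu_1$, Markov's inequality and the law of large numbers show that $\|\theta\|_1\le2\epsilon/\omega$ and $\int\theta_-\ge c\epsilon$ with probability at least $1-\omega-o(1)$. On this event, Lemma C.2(i) gives $\delta(P^\theta)\ge c\epsilon$, because $\eta\le Cc_2\epsilon$. The second difference of $\theta$ with step $t$ has $L^1$ norm at most
$$C\|\theta\|_1\min\{1,t^2/h^2\}\le C\|\theta\|_1(t/h)^s\le Cc_2t^s .$$
The remaining terms of $f^\theta$ are bounded multiples of fixed smooth functions. Hence $P^\theta\in\mathcal F_{s,B}$ when $B$ exceeds a constant determined by the witness.

*Total variation.* First replace $\bar\theta$ in the definition of $f^\theta$ by its mean, which is the same under both priors. The total variation between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. The replacement therefore changes each mixture by at most
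$$C\sqrt n\,\mathbb E|\bar\theta-\mathbb E\bar\theta|\le C\Big(nh\int t^2d\nu_0\Big)^{1/2}\le C\big(nhM\epsilon^2/a\big)^{1/2}\le C\epsilon/a\le Cc_2 .$$
We used the equality of second moments and $nhMa\le C$.

After the replacement, each mixture is a product over the $N$ intervals, times a common factor. Let $\bar{\mathcal R}_0$ and $\bar{\mathcal R}_1$ be the averages of $\mathcal R_t$ under $\nu_0$ and $\nu_1$. Since $\nu_0\{0\}\ge1/2$, we have $\bar{\mathcal R}_0\ge1/2$. For $j>L$, the $j$th moments of the priors differ by at most $2M^{j-2}\int t^2d\nu_0\le CM^{j-1}\epsilon^2/a$. By (C.1), the chi-squared divergence on one interval is at most
$$2\,\mathbb E_0(\bar{\mathcal R}_1-\bar{\mathcal R}_0)^2=2\sum_{j>L}\frac{\lambda^j}{j!}\Big(\int t^j\,d(\nu_1-\nu_0)\Big)^2\le C\Big(\frac{\epsilon^2}{aM}\Big)^2e^{-L}.$$
The last step uses $\lambda M^2\le L/e^2$ and $j!\ge(j/e)^j$. Since $N\le1/h$, the sum over all intervals is at most
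$$Cn(\epsilon^2/a)^2e^{-L}\le Cc_2^4\,n\bar\rho^2/F=Cc_2^4 .$$
The divergence of the products is thus at most $e^{Cc_2^4}-1$. For small $c_2$, the original mixtures are within $\omega$ in total variation. This proves $\varepsilon_n(\rho)\ge c\,r_{n,\kappa}(\rho)$.

**Class II, and strengths below $n^{-1/2}$.** Use the witness from Lemma C.1, with $\rho(P^*)=0$ in the second case. Take $\eta=0$, $r=n^{-2s/(4s+1)}$, $h=r^{1/s}$, and $\epsilon=c_2r$. Under the null prior, $\theta=0$. Under the alternative prior, the $\theta_i$ are independent and uniform on $\{-\epsilon,\epsilon\}$.

Separation and smoothness follow as above, and $\rho(P^\theta)=\rho(P^*)$. Since $n^2hr^4=1$, replacing $\bar\theta$ by zero costs at most $C(nh\epsilon^2)^{1/2}=O(h^{1/4})$. The divergences sum to
$$N(\cosh(\lambda\epsilon^2)-1)\le Cn^2h\epsilon^4=Cc_2^4 .$$
This gives the lower bound $cn^{-2s/(4s+1)}$, which has the order of $r_{n,\kappa}(\rho)$ when $\rho\le n^{-1/2}$. With Lemma C.1 and Appendix B, both theorems are proved. ∎

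## D Proof of Theorem 3.3

Let $P^*$ have $f_{dk}\equiv1/2$. Fix a smooth function $g$ with period one, mean zero, and $\int_0^1g_-=1$. Let $N=\lfloor\epsilon_n^{-1/s}\rfloor$, and obtain $P^{(n)}$ by replacing $f_{22}(y)$ with $\frac12+\epsilon_ng(Ny)$.

The first stage is unchanged, and Lemma 2.4 gives $\delta(P^{(n)})\ge\epsilon_n$. Second differences have $L^1$ norm at most $C\epsilon_n\min\{1,N^2t^2\}\le Ct^s$. So $P^{(n)}\in\mathcal F_{s,B}$ for large $n$.

The conditional distribution functions of $Y$ under $P^{(n)}$ and $P^*$ differ by at most $b_n=C\epsilon_n/N=o(n^{-1/2})$. Couple the two samples by quantiles, so that they share $(D_i,Z_i)$ and their outcomes differ by at most $b_n$. Use the same bootstrap indices for both.

For any interval, the two samples' counts differ by at most the number of $P^*$ outcomes within $b_n$ of its endpoints. Cover the circle by windows of length $\max\{b_n,n^{-3/4}\}$. The Chernoff bound and a union bound show that the largest window count is $o_p(\sqrt n)$. The same argument, applied conditionally on the data, gives this conclusion for the bootstrap sample.

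It follows that Sun's scaled sample process, the bootstrap process, and their estimated standard deviations differ between the two samples by $o_p(1)$, uniformly over intervals. Under $P^*$ all inequalities bind, so both processes are uniformly $O_p(1)$. The trimmed denominators are bounded away from zero and the selection threshold diverges. Hence, with probability tending to one, the estimated contact set is the whole index set in both samples. The test statistics therefore differ by $o_p(1)$, and so do the bootstrap statistics.

Under $P^*$, the statistic converges in law to a variable $\mathbb T_0$, and its bootstrap law converges in probability to the law of $\mathbb T_0$ (Sun, 2023, Theorem 3.1 and the proof of Theorem 3.2). By the coupling, both statements also hold under $P^{(n)}$.

The variable $\mathbb T_0$ is a nonnegative, continuous, sublinear functional of a nonzero centered Gaussian process. Its support is $[0,\infty)$, and $\mathbb P(\mathbb T_0=0)\le1/2$. The distribution function of a continuous convex functional of a Gaussian process is continuous above the left endpoint of its support (Davydov, Lifshits, and Smorodina, 1998, Theorem 11.1). So the distribution function of $\mathbb T_0$ is continuous and strictly increasing at its $1-\alpha$ quantile. The critical value converges to that quantile, and the rejection probability converges to $\alpha$. ∎
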